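# A Short Proof of the Hantoute–López Formula for the Subdifferential of a Supremum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formula of Hantoute and López for the subdifferential of the supremum of an arbitrary family of proper convex functions on $\mathbb{R}^p$, together with their five descriptions of the cone appearing in it. We assume only that the closure of the supremum is the supremum of the closures, which covers both of their hypotheses. A subgradient is approximated by averages of affine minorants, the minorants that are far from active are deleted, and the Bolzano–Weierstrass theorem is applied to what remains.

*Keywords:* Supremum function, approximate subdifferential, normal cone, affine minorant

*2020 Mathematics Subject Classification:* 52A41, 49J52, 90C25

## 1. Introduction

The subdifferential of a supremum $f=\sup_{t\in T}f_t$ of convex functions was described at continuity points by Valadier [13] and, through $\varepsilon$-subdifferentials, by Volle [14]. Brøndsted [2] treated finitely many functions, all active at the reference point. Hantoute and López [5, Propositions 4.1 and 4.3] proved that, for proper convex functions on $\mathbb{R}^p$ and every $z\in\operatorname{dom}f$,

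$$\partial f(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+\mathrm N_{\operatorname{dom}f}(z)\big), \tag{1}$$

where

$$A_\varepsilon(z):=\bigcup_{t\in T_\varepsilon(z)}\partial_\varepsilon f_t(z),\qquad T_\varepsilon(z):=\{t\in T: f_t(z)\ge f(z)-\varepsilon\}.$$

They assume either that the $f_t$ are lower semicontinuous (lsc), or that $f$ is finite at a point common to the relative interiors of their domains. Hantoute, López and Zălinescu [6] obtained a version in locally convex spaces under the weaker condition

$$\operatorname{cl}f=\sup_{t\in T}\operatorname{cl}f_t. \tag{2}$$

Further proofs and extensions appear in [4], [8], [9] and [10].

The proof in [5] separates a subgradient from the set in (1) and then has to move the separating direction into the cone generated by the domain. We construct the approximating points in (1) instead. A subgradient is a limit of slopes of convex combinations of affine minorants of the $f_t$. In these combinations, the minorants that are not $\varepsilon$-active at $z$ have total weight tending to zero. All the minorants lie below $f$, so deleting the inactive ones cannot lower the limit at any point of $\operatorname{dom}f$. This one observation gives both the boundedness needed to pass to a limit and the normal vector in (1).

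Section 2 contains the whole proof of (1) under (2), with the alternative expressions of the normal cone (Proposition 2.1). Section 3 draws two further consequences from the same argument. Section 4 compares it with earlier work and credits the borrowed ideas.

We write $\operatorname{co}$, $\overline{\operatorname{co}}$, $\operatorname{cl}$ and $\operatorname{ri}$ for the convex hull, closed convex hull, closure and relative interior. For $D\subset\mathbb{R}^p$, $\sigma_D$ is the support function, $D^\perp$ is the orthogonal space, and

$$\mathrm N_D(z):=\{v:\langle v,x-z\rangle\le0\text{ for all }x\in D\}.$$

The recession cone $C_\infty$ of a non-empty closed convex set $C$ consists of the vectors $w$ such that $c+\mathbb{R}_+w\subset C$ for some, equivalently every, $c\in C$.

For a proper convex function $h$, $h^*$ is its conjugate and $\operatorname{gph}h:=\{(x,h(x)):x\in\operatorname{dom}h\}$. Its closure $\operatorname{cl}h$ is its greatest lsc minorant, so that $\operatorname{dom}(\operatorname{cl}h)\subset\operatorname{cl}(\operatorname{dom}h)$. For $z\in\operatorname{dom}h$ and $\varepsilon\ge0$,

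$$\partial_\varepsilon h(z):=\{a:\langle a,x-z\rangle\le h(x)-h(z)+\varepsilon\text{ for all }x\},\qquad \partial h(z):=\partial_0h(z).$$

The proof of Proposition 2.1 uses two textbook forms of the separation theorem.

- **(S1)** The closed convex hull of a set is the intersection of the closed half-spaces containing that set [12, Corollary 11.5.1].
- **(S2)** If $h$ is proper and convex, then $h^*$ is proper and $\operatorname{cl}h(x)=\sup\{\langle a,x\rangle-c:(a,c)\in\operatorname{gph}h^*\}$ for all $x$ [12, Theorem 12.2].

The following classical lemma [12, Theorem 9.4] serves only to check that both hypotheses of [5] imply (2). We include its proof.

**Lemma 1.1.** *Let $\{f_t:t\in T\}$ be a non-empty family of proper convex functions on $\mathbb{R}^p$, with supremum $f$. Then (2) holds in each of the following cases:*

*(i) every $f_t$ is lsc;*

*(ii) $f$ is finite at some $x_0\in\bigcap_{t\in T}\operatorname{ri}(\operatorname{dom}f_t)$.*

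**Proof.** In case (i), $f$ is lsc. In case (ii), the function $g:=\sup_t\operatorname{cl}f_t$ is convex, lsc and at most $f$, so $g\le\operatorname{cl}f$. Suppose that $g(x)<+\infty$ and $0<\lambda<1$. For every $t$ we have $x\in\operatorname{cl}(\operatorname{dom}f_t)$. Hence $x_\lambda:=(1-\lambda)x+\lambda x_0$ lies in $\operatorname{ri}(\operatorname{dom}f_t)$, where $f_t$ and $\operatorname{cl}f_t$ agree [12, Theorems 6.1 and 7.4]. Therefore

$$f(x_\lambda)=g(x_\lambda)\le(1-\lambda)g(x)+\lambda f(x_0),$$

and $\lambda\downarrow0$ gives $\operatorname{cl}f(x)\le g(x)$. □

## 2. Subdifferential of the supremum of convex functions

**Proposition 2.1.** *Let $\{f_t:t\in T\}$ be a non-empty family of proper convex functions on $\mathbb{R}^p$ whose supremum $f$ satisfies (2). Then (1) holds at every $z\in\operatorname{dom}f$. Moreover,*

$$\mathrm N_{\operatorname{dom}f}(z)=\{v\in\mathbb{R}^p:(v,\langle v,z\rangle)\in K_j\},\qquad j=1,2,3,4, \tag{3}$$

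*where*

$$\begin{aligned}
K_1&:=\Big(\overline{\operatorname{co}}\bigcup_{t\in T}\operatorname{gph}f_t^*\Big)_\infty, &\qquad K_2&:=\Big(\overline{\operatorname{co}}\bigcup_{t\in T}\operatorname{epi}f_t^*\Big)_\infty,\\
K_3&:=(\operatorname{epi}f^*)_\infty, & K_4&:=\operatorname{epi}\sigma_{\operatorname{dom}f}.
\end{aligned}$$

**Remark (before the proof).** By Lemma 1.1, this statement contains Propositions 4.1 and 4.3 of [5] in full. Their formulae for affine families and for support functions, (21) and (6) in [5], are special cases with $j=1$.

**Proof.** Replacing each $f_t$ by $f_t(z+\cdot)-f(z)$, we assume that $z=0$ and $f(0)=0$. This preserves (2) and both sides of (1). It also preserves the sets in (3), since it transforms each $K_j$ by the linear bijection $(v,\rho)\mapsto(v,\rho-\langle v,z\rangle)$. Put

$$D:=\operatorname{dom}f,\qquad N:=\mathrm N_D(0),\qquad A_\varepsilon:=A_\varepsilon(0),\qquad G:=\bigcup_{t\in T}\operatorname{gph}f_t^*.$$

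*Step 1. Affine minorants.* By (S2) and (2), the set $G$ is non-empty and

$$\sup_{(a,c)\in G}\big(\langle a,x\rangle-c\big)=\operatorname{cl}f(x)\le f(x)\qquad\text{for all }x. \tag{4}$$

Taking $x=0$ shows that $c\ge0$ for all $(a,c)\in G$. We record two properties of $G$. First,

$$(a,c)\in G,\ \ c\le\varepsilon\quad\Longrightarrow\quad a\in A_\varepsilon. \tag{5}$$

Indeed, $f_t\ge\langle a,\cdot\rangle-\varepsilon$ for some $t$. This gives $t\in T_\varepsilon(0)$ and, since $f_t(0)\le0$, also $a\in\partial_\varepsilon f_t(0)$.

Second, for every closed half-space $H=\{(a,c):\langle a,y\rangle-rc\le\beta\}$,

$$G\subset H\quad\Longrightarrow\quad\operatorname{cl}f(sy)\le s\beta\ \text{ for some }s>0. \tag{6}$$

Indeed, since $c\ge0$ on $G$, the inequality defining $H$ remains true on $G$ when $r$ is increased to a positive number $1/s$. Multiply it by $s$ and use (4).

*Step 2. The inclusion "$\supset$" in (1).* If $t\in T_\varepsilon(0)$, $a\in\partial_\varepsilon f_t(0)$ and $v\in N$, then

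$$\langle a+v,x\rangle\le f_t(x)-f_t(0)+\varepsilon\le f(x)+2\varepsilon\qquad\text{for all }x\in D.$$

Thus the closed convex set $\partial_{2\varepsilon}f(0)$ contains $\operatorname{cl}(\operatorname{co}A_\varepsilon+N)$. Intersect over $\varepsilon>0$.

*Step 3. The inclusion "$\subset$" in (1).* Let $u\in\partial f(0)$ and $\varepsilon>0$. Since $\langle u,\cdot\rangle\le\operatorname{cl}f$, (6) gives $\langle u,y\rangle\le\beta$ whenever $G\subset H$; that is, $(u,0)\in H$. By (S1), there are finite convex combinations

$$(u_k,\gamma_k)=\sum_i\lambda_{ki}(a_{ki},c_{ki})\longrightarrow(u,0),\qquad(a_{ki},c_{ki})\in G.$$

Let $\mu_k$ be the total weight of the terms with $c_{ki}>\varepsilon$. Then $\varepsilon\mu_k\le\gamma_k$, so $\mu_k\to0$, and we may suppose that $\mu_k<1$. Delete those terms and set

$$a_k:=\frac1{1-\mu_k}\sum_{i:\,c_{ki}\le\varepsilon}\lambda_{ki}a_{ki}.$$

By (5), $a_k\in\operatorname{co}A_\varepsilon$.

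Fix $x\in D$. Bound $\langle a_{ki},x\rangle-c_{ki}$ from above by $\langle a_{ki},x\rangle$ in the retained terms, and by $f(x)$ in the deleted ones. This gives

$$\langle u_k,x\rangle-\gamma_k\le(1-\mu_k)\langle a_k,x\rangle+\mu_kf(x).$$

Also, (4) gives $\langle a_k,x\rangle\le f(x)+\varepsilon$. Consequently,

$$\langle u,x\rangle\le\liminf_k\,\langle a_k,x\rangle\le\limsup_k\,\langle a_k,x\rangle\le f(x)+\varepsilon\qquad\text{for all }x\in D. \tag{7}$$

Let $P$ be the orthogonal projection onto $\operatorname{span}D$. Since $D$ contains a basis of this subspace, (7) shows that $(Pa_k)$ is bounded. Pass to a subsequence with $Pa_k\to b$. Then $u-b\in N$ by (7), while $Pa_k-a_k\in D^\perp\subset N$. Hence

$$\operatorname{co}A_\varepsilon+N\ \ni\ a_k+\big[(u-b)+(Pa_k-a_k)\big]=u+(Pa_k-b)\longrightarrow u.$$

This proves (1).

*Step 4. The equalities (3).* Since $f^*\le f_t^*$ for all $t$, and $\operatorname{epi}f^*$ is closed and convex, we have $K_1\subset K_2\subset K_3$.

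Let $(v,0)\in K_3$ and take any $(a,c)\in\operatorname{epi}f^*$. Then $\langle a+\lambda v,x\rangle-f(x)\le c$ for all $x\in D$ and $\lambda\ge0$, which forces $v\in N$. By definition, $v\in N$ is equivalent to $(v,0)\in K_4$.

Finally, let $v\in N$, and let $H\supset G$ be a half-space as in (6). Then $sy\in\operatorname{dom}(\operatorname{cl}f)\subset\operatorname{cl}D$, so $\langle v,y\rangle\le0$. Thus $(v,0)$ is a recession direction of every such $H$, and (S1) gives $(v,0)\in K_1$. □

The deleted terms have vanishing weight, but they may carry the whole slope. This is how the normal cone arises.

**Example 2.2.** On $\mathbb{R}$, let $f_n(x):=nx-\sqrt n$ for $n=0,1,2,\dots$. Then $f=0$ on $]-\infty,0]$ and $f=+\infty$ elsewhere. For $u\ge0$ and large $k$, we can use in Step 3 the combinations

$$\Big(1-\frac uk\Big)(0,0)+\frac uk\big(k,\sqrt k\big)\longrightarrow(u,0).$$

The second term is eventually deleted. Hence $a_k=b=0$, and $u$ is recovered as the normal vector $u-b$.

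## 3. Further formulae given by the same argument

In Step 3 the vector $u-b$ does not depend on $k$. The normal cone can therefore be taken outside the closure, leaving only a subspace inside.

**Corollary 3.1.** *Under the assumptions of Proposition 2.1, for every $z\in\operatorname{dom}f$,*

$$\partial f(z)=\mathrm N_{\operatorname{dom}f}(z)+\bigcap_{\varepsilon>0}\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+(\operatorname{dom}f-z)^\perp\big).$$

**Proof.** Normalize as before. The inclusion "$\supset$" follows from (1), because $N+D^\perp\subset N$. For the converse, repeat Step 3 with the threshold $\varepsilon_k:=\sqrt{\gamma_k}+1/k$ in the $k$-th combination. Then $\mu_k\le\sqrt{\gamma_k}\to0$, and (7) holds with upper bound $f(x)$. We obtain $b=\lim Pa_k$ along a subsequence, with $u-b\in N$ and $a_k\in\operatorname{co}A_{\varepsilon_k}$. Since $A_\varepsilon$ increases with $\varepsilon$ and $\varepsilon_k\to0$, we have $b\in\operatorname{cl}(\operatorname{co}A_\varepsilon+D^\perp)$ for every $\varepsilon>0$. □

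When $z\in\operatorname{int}(\operatorname{dom}f)$, Lemma 1.1(ii) applies and both cones are trivial. We then recover Volle's formula in $\mathbb{R}^p$, namely $\partial f(z)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}A_\varepsilon(z)$.

The argument also gives the locally convex formula of [6, Theorem 4] for functions with proper closures. We do not treat the improper closures admitted in [6].

**Proposition 3.2.** *Let $X$ be a separated locally convex space, and give $X^*$ the weak$^*$ topology. Let $\{f_t:t\in T\}$ be a non-empty family of convex functions on $X$ with proper closures, whose supremum $f$ satisfies (2). Then, for every $z\in\operatorname{dom}f$,*

$$\partial f(z)=\bigcap_{\varepsilon>0,\ L}\operatorname{cl}\big(\operatorname{co}A_\varepsilon(z)+\mathrm N_{L\cap\operatorname{dom}f}(z)\big),$$

*where $L$ ranges over the finite-dimensional subspaces containing $z$.*

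**Proof.** Normalize as before. Fact (S1) holds in $X^*\times\mathbb{R}$, whose dual is $X\times\mathbb{R}$, and (S2) holds for each $f_t$ [15, Theorem 2.3.4]. Step 1 is therefore unchanged. For "$\supset$", apply the inequality of Step 2 to each $x\in D$, with a subspace $L$ containing $x$.

For "$\subset$", fix $\varepsilon$ and $L$. Step 3, with nets in place of sequences, gives (7). Choose a basis $e_1,\dots,e_m\in L\cap D$ of $\operatorname{span}(L\cap D)$ and biorthogonal functionals $e_1^*,\dots,e_m^*\in X^*$, and set $Pa:=\sum_j\langle a,e_j\rangle e_j^*$. Then $Pa-a$ vanishes on $L\cap D$. By (7), the net $(Pa_k)$ is eventually bounded in a finite-dimensional space, so a subnet converges to some $b$. The end of Step 3 now applies with $\mathrm N_{L\cap D}(0)$ in place of $N$. □

## 4. Comparison with earlier proofs

The linearization by conjugates, the implication (5) and the easy inclusion of Step 2 are taken from [5]. For the hard inclusion, [5] first treats support functions. That part computes the polar of the normal cone, moves a separating direction by a relative interior theorem, and estimates active and inactive terms along the new direction. The result is then carried to affine functions by homogenization and a chain rule, and from there to convex functions. A separate argument handles functions that are not lsc. The proof in [6] avoids the intermediate stages but keeps the separation and the relative interior argument.

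Step 3 replaces all of this by the estimate (7) and one convergent subsequence. The proof of Proposition 2.1 uses no polar cones, relative interiors, directional derivatives or subdifferential calculus rules.

The starting point of Step 3, namely $(u,0)\in\overline{\operatorname{co}}\,G$, is a form of the classical rule for the conjugate of a supremum [12, Theorem 16.5]. That rule also underlies the formulae of Hantoute and Svensson [7, Theorem 2] and Pérez-Aros [11, Proposition 3.1]. Those formulae control only a weighted average of the errors, whereas (1) requires every error to be at most $\varepsilon$. Pérez-Aros also obtains finite-dimensional refinements when the normal cone contains no line [11, Section 5.1].

The bound $\varepsilon\mu_k\le\gamma_k$ is Markov's inequality. Related bounds on the weights of inactive functions are used by Caro and Hantoute [3, proof of Theorem 6]. The idea that terms of vanishing weight leave asymptotic directions behind appears in the work of Benoist and Hiriart-Urruty [1] on closed convex hulls of functions.

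The contribution of this note is the deletion argument leading to (7), which yields (1) with no condition on the normal cone. We know of no earlier proof of (1) along these lines. Our account of [1], [4], [6], [8], [9] and [10] rests on recollection and on their descriptions in the literature, not on a line-by-line comparison. We claim no priority for the statements of Section 3.
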